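\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-1}
\newcommand{\KG}{K_{\mathrm{GinUE}}}
\newcommand{\Kas}{K_{\mathrm{as}}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\F}{{}_1F_1}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Dissipative Spectral Form Factor Formulas\\ for the Complex Ginibre Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exact and large-$N$ formulas of Li, Prosen and Chan for the \textit{dissipative spectral form factor} (DSFF) of $N\times N$ complex Ginibre matrices, the former with a known misprint corrected. We show that the DSFF differs from the large-$N$ expression $\Kas$ by at most an absolute constant times $\Kas^{3/4}+\Kas^{1/2}$, for every $N$ and every complex time $\tau$. The ratio of the two therefore tends to one whenever $\Kas\to\infty$. This covers all limits in which both $N$ and $|\tau|$ diverge, and the limit $N\to\infty$ at any fixed $|\tau|$ that is not a positive zero of the Bessel function $J_1$. The connected term is estimated by a telescoping sum, and the disconnected term by Taylor's formula. We quote only Ginibre's correlation functions and the decay of $J_1$, and use no asymptotics of orthogonal polynomials.
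\end{abstract}

\maketitle

\textit{Introduction.}
Random matrices supply the standard against which the spectra of chaotic quantum systems are compared. For open systems the eigenvalues are complex, and the basic model is the complex Ginibre ensemble (GinUE)~\cite{Ginibre}. Li, Prosen and Chan~\cite{LPC} proposed the DSFF as a probe of such spectra. Their main result, Eqs.~(3) and (4) of Ref.~\cite{LPC}, consists of an exact formula for the DSFF of GinUE and its large-$N$ form, which displays a dip, a quadratic ramp and a plateau. The exact formula is a Gaussian integration. The difficulty lies in the large-$N$ form, which is stated there without an error estimate: one must control a sum of $N^2$ squared hypergeometric functions at times that grow with $N$.

Several works bear on this step. The Gaussian shape of the connected term goes back to Fyodorov, Khoruzhenko and Sommers~\cite{FKS}. Garc\'ia-Garc\'ia, S\'a and Verbaarschot~\cite{GSV} rederived it from the finite-$N$ kernel and corrected the exact formula (see also Ref.~\cite{BF}). Cipolloni and Grometto~\cite{CG} treated general i.i.d.\ matrices for $|\tau|\ll N^{2/7}$, using a central limit theorem for linear statistics. Sen \textit{et al.}~\cite{Sen} related the DSFF exactly to the form factor of the Gaussian unitary ensemble (GUE). The closest work is that of Akemann, Byun and Oh~\cite{ABO}, who obtained rigorous asymptotics at every scale $|\tau|\propto N^\gamma$, $\gamma\ge0$. They use the Br\'ezin--Hikami identity~\cite{BH} to express the connected term through two integrations of Laguerre polynomials, and then analyze these polynomials asymptotically.

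In this letter we show that the result of Ref.~\cite{LPC} needs neither that identity nor that analysis. Once a Gaussian factor is removed, the connected term is a sum of probabilities on a half-line. It changes only through the current across one bond, and normalization alone bounds this current well enough. The disconnected term comes from the Fourier transform of a disc of random area, and a Taylor expansion about the mean area suffices. Both estimates hold for all $N$ and $\tau$, so the dip, ramp and plateau follow from a single inequality.

The algebra that we use is known, although we derive it below. Our generating function describes a displacement operator in Bargmann's space~\cite{Bargmann,CahillGlauber}. For GUE, Okuyama~\cite[Appendix A]{Okuyama} used the same matrix elements, and the reduction of their sums to a boundary term, to obtain exact Laguerre expressions. The appearance of Gamma variables in GinUE is familiar from Kostlan~\cite{Kostlan}. Our contribution is to replace the evaluation and asymptotic analysis of these quantities by two elementary estimates.

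\textit{Dissipative spectral form factor.}
For a random spectrum $z_1,\dots,z_N$ and a complex time $\tau$, the DSFF is
\begin{equation}\label{eq:def}
K(\tau,\tau^*)=\Big\langle\Big|\sum_{n=1}^N e^{i(z_n\tau^*+z_n^*\tau)/2}\Big|^2\Big\rangle .
\end{equation}
Throughout, we write
\[
r=|\tau|,\qquad a=\frac{r}{2\sqrt N},\qquad \ell=\min(r,2\sqrt N).
\]
We use Kummer's function $\F(\alpha;\beta;y)=\sum_{j\ge0}(\alpha)_jy^j/[(\beta)_j\,j!]$, where $(\alpha)_j$ is the rising factorial, and the Bessel function $J_1(y)=\sum_{j\ge0}(-1)^j(y/2)^{2j+1}/[j!(j+1)!]$. The classical estimate $J_1(y)=O(y^{-1/2})$ as $y\to+\infty$~\cite{Watson} shows that
\begin{equation}\label{eq:b}
b=\sup_{y>0}\sqrt y\,|J_1(y)|
\end{equation}
is a finite absolute constant.

\textit{Dissipative quantum chaotic systems.}
A GinUE matrix has independent, rotationally invariant complex Gaussian entries of variance $1/N$. We prove the following.

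\textbf{Theorem.} \textit{For every $N\ge1$ and $\tau\in\mathbb C$, we have $\KG=N+D^2-C$, where}
\begin{widetext}
\begin{equation}\label{eq:exact}
D=N\,\F(N+1;2;-a^2),\qquad
C=\sum_{m,n=0}^{N-1}\frac{(\max(m,n)!)^2\,a^{2|m-n|}}{m!\,n!\,(|m-n|!)^2}\,
\F\big(\max(m,n)+1;|m-n|+1;-a^2\big)^2 .
\end{equation}
\end{widetext}
\textit{With $D_0=2NJ_1(r)/r$, read as $N$ at $r=0$,}
\begin{gather}
(N-r)\,e^{-a^2}\le C\le Ne^{-a^2},\label{eq:C}\\
|D-D_0|\le b\sqrt{\ell}.\label{eq:D}
\end{gather}
\textit{Consequently, the large-$N$ expression}
\begin{equation}\label{eq:Kas}
\Kas=N+\frac{4N^2J_1(|\tau|)^2}{|\tau|^2}-Ne^{-|\tau|^2/(4N)}
\end{equation}
\textit{satisfies}
\begin{equation}\label{eq:main}
|\KG-\Kas|\le 4b\,\Kas^{3/4}+3(b^2+1)\,\Kas^{1/2}.
\end{equation}

As in Ref.~\cite{LPC}, we call $N$, $D^2$ and $C$ the contact, disconnected and connected terms. The factor $a^{2|m-n|}$ is missing from Eq.~(3) of that paper. It is necessary: without it, $N=2$ and $\tau=0$ would give $K=2$ instead of $4$.

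\textit{Exact formula.}
Multiplying a GinUE matrix by a phase preserves its law, so we may take $\tau=r$. Let $d\mu=\pi^{-1}e^{-|\zeta|^2}d^2\zeta$. The monomials $e_n(\zeta)=\zeta^n/\sqrt{n!}$ are orthonormal in $L^2(\mu)$, and we set $\Kc(\zeta,\eta)=\sum_{n<N}e_n(\zeta)e_n(\eta)^*$. Ginibre's theorem~\cite{Ginibre} states that, with respect to $\mu$, the points $\sqrt N z_n$ have density $\Kc(\zeta,\zeta)$, and ordered pairs of distinct points have density $\Kc(\zeta,\zeta)\Kc(\eta,\eta)-|\Kc(\zeta,\eta)|^2$. Expanding the square in Eq.~\eqref{eq:def} therefore gives
\begin{equation}\label{eq:split}
\KG=N+\Big|\sum_{n<N}M_{nn}\Big|^2-\sum_{m,n<N}|M_{mn}|^2,
\end{equation}
where, for all $m,n\ge0$,
\[
M_{mn}=\int e_m(\zeta)^*\,e^{ia(\zeta+\zeta^*)}\,e_n(\zeta)\,d\mu .
\]
The substitution $\zeta\to\zeta^*$ shows that $M_{mn}=M_{nm}$.

Put $h(\zeta)=e^{ia\zeta}e_n(\zeta)$. Expanding in monomials and using orthonormality gives $\int e^{v\zeta^*}h(\zeta)\,d\mu=h(v)$ for every $v\in\mathbb C$. Since $\sum_m e_m(w)e_m(\zeta)^*=e^{w\zeta^*}$, it follows that
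\begin{equation}\label{eq:gen}
\sum_{m\ge0}M_{mn}\,e_m(w)=e^{iav}e_n(v),\qquad v=w+ia .
\end{equation}
Both termwise integrations are legitimate, because the series are dominated by functions that grow only exponentially in $|\zeta|$.

Suppose $d=n-m\ge0$. Expand the right side of Eq.~\eqref{eq:gen} in powers of $v$ and differentiate $m$ times at $w=0$:
\begin{align*}
\sqrt{m!\,n!}\,M_{mn}&=(ia)^d\sum_{j\ge0}\frac{(n+j)!}{(d+j)!}\frac{(-a^2)^j}{j!}\\
&=(ia)^d\,\frac{n!}{d!}\,\F(n+1;d+1;-a^2).
\end{align*}
Thus the last sum in Eq.~\eqref{eq:split} is $C$. Taking $d=0$ and using $\sum_{n<N}\binom{n+j}{j}=\binom{N+j}{j+1}$, we also find
\begin{equation}\label{eq:trace}
\sum_{n<N}M_{nn}=\sum_{j\ge0}\binom{N+j}{j+1}\frac{(-a^2)^j}{j!}=D .
\end{equation}
This proves the exact formula.

\textit{Connected term.}
Set $U_{mn}=e^{a^2/2}M_{mn}$, so that Eq.~\eqref{eq:gen} reads
\begin{equation}\label{eq:U}
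\sum_{m\ge0}U_{mn}\,e_m(w)=e^{iaw-a^2/2}\,e_n(w+ia).
\end{equation}
Because $|e^{iaw-a^2/2}|^2e^{-|w|^2}=e^{-|w+ia|^2}$, the right side has norm one in $L^2(\mu)$. Hence
\begin{equation}\label{eq:norm}
\sum_{m\ge0}|U_{mn}|^2=1 .
\end{equation}
Differentiating Eq.~\eqref{eq:U} in $a$ replaces $e_n(v)$ by $i[ve_n(v)+e_n'(v)]$. Comparing Taylor coefficients in $w$ gives
\[
\partial_aU_{mn}=i\big(\sqrt{n+1}\,U_{m,n+1}+\sqrt n\,U_{m,n-1}\big),
\]
with $U_{m,-1}=0$. We thus have the continuity equation
\begin{gather*}
\partial_a|U_{mn}|^2=I_{mn}-I_{m,n+1},\\
I_{mn}=2\sqrt n\;\mathrm{Im}\big(U_{m,n-1}^*U_{mn}\big).
\end{gather*}
Let $T(a)=\sum_{m,n<N}|U_{mn}|^2=e^{a^2}C$. In $T'(a)$ the sum over $n$ telescopes, and $I_{m0}=0$. By Eq.~\eqref{eq:norm},
\begin{align*}
|T'(a)|&=\Big|\sum_{m<N}I_{mN}\Big|\\
&\le\sqrt N\sum_{m\ge0}\big(|U_{m,N-1}|^2+|U_{mN}|^2\big)=2\sqrt N .
\end{align*}
Since $T(0)=N$, we get $T\ge N-2\sqrt N a=N-r$. Equation~\eqref{eq:norm} also gives $T\le N$. This proves Eq.~\eqref{eq:C}.

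\textit{Disconnected term.}
Equation~\eqref{eq:D} is trivial at $r=0$, so let $r>0$. For $x>0$ define
\[
g(x)=\frac{2\sqrt x}{r}J_1(r\sqrt x)=\sum_{j\ge0}\frac{(-r^2/4)^j\,x^{j+1}}{j!\,(j+1)!}.
\]
Let $X$ have the Gamma density $N^Nx^{N-1}e^{-Nx}/(N-1)!$. Its moments are $\E X^{j+1}=(N)_{j+1}/N^{j+1}$, so it has mean $1$ and variance $1/N$. Comparing termwise with the absolutely convergent series \eqref{eq:trace}, we see that
\begin{equation}\label{eq:mix}
D=N\,\E g(X),\qquad D_0=Ng(1).
\end{equation}
The series for $g$ gives $g''(x)=-r^2g(x)/(4x)$. By Eq.~\eqref{eq:b},
\begin{equation}\label{eq:g}
|g(x)|\le\frac{2b\,x^{1/4}}{r^{3/2}},\qquad |g''(x)|\le\frac{b\sqrt r}{2x^{3/4}} .
\end{equation}
Taylor's formula, together with $1-p+px\ge1-p$, now yields for every $x>0$
\begin{align*}
&|g(x)-g(1)-g'(1)(x-1)|\\
&\qquad\le(x-1)^2\int_0^1(1-p)\,|g''(1-p+px)|\,dp\\
&\qquad\le b\sqrt r\,(x-1)^2 .
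\end{align*}
Averaging over $x=X$ removes the linear term and leaves $|D-D_0|\le b\sqrt r$. This is Eq.~\eqref{eq:D} for $r\le2\sqrt N$. For $r>2\sqrt N$ we have $4N=\ell^2$ and $r>\ell$. The first bound in Eq.~\eqref{eq:g} and Jensen's inequality $\E X^{1/4}\le1$ then give $|D-D_0|\le4bNr^{-3/2}\le b\sqrt\ell$.

\textit{Large-$N$ formula.}
Since $ae^{-a^2}\le\min(a,1)$, we have $re^{-a^2}\le\ell$. Equations~\eqref{eq:C} and \eqref{eq:D} therefore imply
\[
|\KG-\Kas|\le2b\,|D_0|\sqrt\ell+(b^2+1)\,\ell .
\]
On the other hand, $1-e^{-y}\ge\frac12\min(y,1)$ for $y\ge0$, so
\begin{equation}\label{eq:lower}
\Kas=D_0^2+N(1-e^{-a^2})\ge D_0^2+\ell^2/8 .
\end{equation}
Thus $|D_0|\le\Kas^{1/2}$ and $\ell\le3\Kas^{1/2}$, which gives Eq.~\eqref{eq:main} and completes the proof of the theorem.\hfill$\square$

\textit{Dip, ramp and plateau.}
We record three consequences.

Firstly, $\KG$ depends only on $|\tau|$, and $\KG/\Kas\to1$ along any sequence on which $\Kas\to\infty$. By Eq.~\eqref{eq:lower}, this happens when $N$ and $r$ both diverge, at any relative rate. It also happens when $N\to\infty$ and $r$ is fixed and is not a positive zero of $J_1$. The exception belongs to the formula itself. At such a zero $\Kas\to r^2/4$, whereas $\KG\ge N-C$ and $N-C\to r^2/4+r^2J_0(r)^2/2>r^2/4$ by Ref.~\cite[Theorem 2.2]{ABO}. Equation~\eqref{eq:main} remains valid there and shows that the difference is bounded.

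Secondly, the two parts of $\Kas$ obey $D_0^2=O(N^2/(1+r)^3)$ and $N(1-e^{-a^2})\le r^2/4$, and the latter is an asymptotic equality as $a\to0$. As $N\to\infty$, Eq.~\eqref{eq:main} therefore gives
\begin{align*}
\KG&=D_0^2+o\Big(\frac{N^2}{(1+r)^3}\Big), && r\ll N^{2/5},\\
\KG&\sim r^2/4, && N^{2/5}\ll r\ll\sqrt N,\\
\KG&\sim N(1-e^{-\sigma^2}), && a\to\sigma\in(0,\infty),\\
\KG&\sim N, && r\gg\sqrt N,
\end{align*}
where $\sim$ means that the ratio tends to one. These are the dip, the quadratic ramp, the crossover and the plateau. They exhibit the edge time $N^{2/5}$ and the Heisenberg time $\sqrt N$ of Ref.~\cite{LPC}.

Thirdly, the ramp is present long before the edge time if the disconnected term is subtracted. Indeed, Eq.~\eqref{eq:C} and $e^{a^2}-1\ge a^2$ give
\[
1\le\frac{\KG-D^2}{N(1-e^{-|\tau|^2/(4N)})}\le1+\frac4{|\tau|}
\]
for every $N\ge1$ and $\tau\ne0$.

\textit{Dissipative integrable systems.}
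The other exact result of Ref.~\cite{LPC} concerns independent $z_n$ with density $(2\pi)^{-1}e^{-|z|^2/2}$, and we include it for completeness. Each phase in Eq.~\eqref{eq:def} has mean $e^{-r^2/2}$. Separating the $N$ diagonal terms from the others gives $K_{\mathrm{Poi}}=N+N(N-1)e^{-|\tau|^2}$.

\textit{Discussion.}
A crude bound on the current suffices because of the decomposition
\[
N-C=N(1-e^{-a^2})+e^{-a^2}(N-T).
\]
The first term contains the whole quadratic ramp, and it arises from completing a square. In the second, $N-T$ is the connected GUE form factor~\cite{Sen}, including its contact term. Its precise behavior is what calls for Laguerre asymptotics. For GinUE one only needs to know that it grows at most linearly in $|\tau|$.

The longer analyses give information that ours does not. Reference~\cite{ABO} finds finer asymptotics of the separate terms and covers the elliptic ensemble up to its Hermitian limit, while Ref.~\cite{CG} allows non-Gaussian entries. We have also not addressed the numerical findings of Ref.~\cite{LPC} on the real and quaternion ensembles, the kicked top and stochastic matrices.

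\end{document}
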